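# Optimal Discrimination Between Two Mixed States of a Given Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrimination between two possibly mixed quantum states, where the goal is to minimize the mean of a continuous concave function $g$ of the posterior. For pure states, Katz, Samorodnitsky and Kochman gave sufficient conditions, in terms of the Bhattacharyya function $b$, for a projection or a three-outcome measurement to be optimal. For each $d\ge2$ we give a necessary and sufficient condition on $g$ for projective measurements to be optimal for all priors and all pairs of states of dimension at most $d$. It is a $d\times d$ semidefinite condition, and it becomes strictly stronger with every increase of $d$. For qubits and $g\in C^4(0,1)$ with $g''<0$, it reduces to $\chi''+|\chi'|\ge0$, where $\chi=(b''/g'')^{2/3}$ is viewed as a function of the log-odds. Thus a Rényi entropy of order $0<\alpha\le2$ always admits an optimal qubit projection if and only if $\alpha\ge(\sqrt7-1)/2$. We also show that for two states in dimension $d$, $d(d+1)/2$ outcomes suffice for every continuous concave objective, and that this number cannot be reduced.

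## I. Introduction

A system is prepared in the state $\rho_0$ or $\rho_1$, with probabilities $1-\pi$ and $\pi$. A positive operator-valued measure (POVM) turns $\pi$ into a random posterior $p$, and one seeks the measurement attaining
$$\min E[g(p)]$$
for a given objective $g$. The error probability corresponds to $e(p)=\min(p,1-p)$, and the accessible information to the binary entropy $h(p)$.

For pure states, Katz, Samorodnitsky and Kochman [1, Theorem 2] solved many such problems at once by comparing $g$ with $b(p)=\sqrt{p(1-p)}$. They call a bounded $g$ with $g(0)=0$ *convex-admissible* if it is a convex non-decreasing function of $b$, and they show that a projection is then optimal. If $g$ is instead a concave non-decreasing function of $b$, and the prior is not too skewed, a three-outcome measurement is optimal. They leave open the cases of mixed states and of objectives unrelated to $b$.

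For mixed states, a projection minimizes the error probability [2], and Keil [3] proved the same for the entropy of qubits. The operator Jensen inequality gives sufficient conditions that hold in all dimensions; see [4]–[6] and, for the general form, Fang, Fawzi and Fawzi [7, Theorem 2]. This method settles Shor's conjecture on the accessible information of two states [8]–[10]. Under such operator-convexity hypotheses, Salazar [11] showed that locally optimal projective measurements are globally optimal.

In the other direction, Wang, Wang, Hou and Chen [10] found mixed qubits that require three outcomes, both for objectives $h+\lambda e$ and for the Tsallis entropy of order $1/4$. Since $h+\lambda e$ is convex-admissible, the condition of [1] does not suffice for mixed states.

In this work we find the exact condition in each fixed dimension, among all continuous concave objectives (Theorem 1). No symmetry or smoothness is assumed. The answer depends on the dimension: for every $d\ge2$ there is a convex-admissible objective for which projections are always optimal up to dimension $d$, but not in dimension $d+1$ (Theorem 2). No dimension-independent test can therefore describe these classes.

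For qubits, and $g\in C^4(0,1)$ with $g''<0$, the condition is again a comparison with $b$ (Theorem 4). Put
$$\chi(s)=\left(\frac{b''(p)}{g''(p)}\right)^{2/3},\qquad s=\log\frac p{1-p}.\tag{1}$$
Projections are optimal for all qubit pairs and all priors if and only if
$$\chi''(s)+|\chi'(s)|\ge0\quad\text{for all }s.\tag{2}$$
This yields the exact ranges of orders for the concave Rényi entropies and for the Tsallis entropies.

We also find what replaces "three outcomes" in dimension $d$. Davies' argument [12] gives $d^2$ outcomes, and $d(d+1)/2$ is known for ensembles of real states [13]. Two complex states need not be simultaneously real when $d\ge3$. Nevertheless, $d(d+1)/2$ is the exact worst case for two states and continuous concave objectives (Theorem 3).

The hard part is necessity in Theorem 1. A topological argument shows that if projections are always optimal, then every POVM is dominated, in the operator order, by a projective measurement that does not depend on the states. Differentiating this domination gives the condition.

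## II. Mathematical Background

### A. Objectives and Loss Curves

Throughout, $g:[0,1]\to\mathbb R$ is continuous, concave and not affine. (For affine $g$ all measurements perform equally.) POVMs have finitely many outcomes, and projective measurements act on the given space, with no ancilla.

Let $A=(1-\pi)\rho_0$, $B=\pi\rho_1$ and $G(u,v)=(u+v)\,g\big(v/(u+v)\big)$, with $G(0,0)=0$. The expected objective of a POVM $\{E_j\}$ is
$$\bar g=\sum_jG(\operatorname{tr}AE_j,\operatorname{tr}BE_j).$$
Since $G$ is homogeneous, we may allow any $A,B\ge0$. Since $G$ is also concave, splitting an outcome never increases $\bar g$.

**Definition 1.** The objective $g$ is *$d$-projective* if, for all $n\le d$ and all $A,B\ge0$ on $\mathbb C^n$, some projective measurement minimizes $\bar g$ over all POVMs.

Define
$$K=\{(x,y):\ ux+vy\ge G(u,v)\ \text{ for all }u,v\ge0\}.$$
A point of $K$ is a decision with loss $x$ under $\rho_0$ and loss $y$ under $\rho_1$. The set $K$ is closed, convex, stable under increasing either coordinate, and contained in $[g(0),\infty)\times[g(1),\infty)$. By convex duality $G(u,v)=\inf_K(ux+vy)$, and the infimum is attained when $u,v>0$.

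The *loss curve* of $g$ is $f(x)=\min\{y:(x,y)\in K\}$, restricted to the open interval $J=\{x>g(0):f(x)>g(1)\}$. It is convex with negative one-sided derivatives, and
$$G(u,v)=\inf_{x\in J}\,[ux+vf(x)].\tag{3}$$
For differentiable, strictly concave $g$, the curve is traced by
$$x=g(p)-pg'(p),\qquad f(x)=g(p)+(1-p)g'(p),\qquad 0<p<1.\tag{4}$$

### B. Decision Rules and Pencils

A *rule* is a POVM $\{E_j\}$ together with points $\gamma_j=(x_j,y_j)\in K$. Its *loss pair* is
$$(X,Y)=\Big(\sum_jx_jE_j,\ \sum_jy_jE_j\Big),$$
and its *cost* is $\operatorname{tr}AX+\operatorname{tr}BY$. The infimum of the cost over the points $\gamma_j$ is $\bar g$.

Let $\mathcal W_n$ be the closure of the convex set of loss pairs on $\mathbb C^n$. Let $\mathcal C_n$ be the closed subset of commuting pairs with joint spectrum in $K$. These are the loss pairs of projective rules. Any loss pair that commutes belongs to $\mathcal C_n$, since its diagonal entries are convex combinations of points of $K$.

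A *supporting pencil* is a Hermitian matrix function
$$L(x,y)=xA+yB-H,\qquad A,B>0,$$
that is positive semidefinite on $K$. Compressions and congruences of supporting pencils are supporting pencils. For any rule,
$$\text{cost}=\operatorname{tr}H+\sum_j\operatorname{tr}L(\gamma_j)E_j.\tag{5}$$
Hence, if some rule satisfies $L(\gamma_j)E_j=0$ for all $j$, then the optimal rules are exactly those with this property.

Conversely, every optimal rule for $A,B>0$ has such a pencil. Indeed, the conditions of Holevo and of Yuen, Kennedy and Lax [14], [15] state that if $\{E_j\}$ minimizes $\sum_j\operatorname{tr}W_jE_j$, then $H=\sum_jW_jE_j$ is Hermitian, $W_j\ge H$ and $(W_j-H)E_j=0$. Apply them with $W_j=x_jA+y_jB$, after appending an arbitrary point of $K$ with a zero POVM element.

### C. Divided Differences

We write $f[\cdot,\cdot]$ and $f[\cdot,\cdot,\cdot]$ for divided differences, and $\circ$ for the entrywise product. For $x_0,\dots,x_n\in J$, with $f$ differentiable at $x_1,\dots,x_n$, define the $n\times n$ matrices
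$$\Lambda_{ij}=-f[x_i,x_j],\qquad C_{ij}=f(x_0)-f(x_i)+\Lambda_{ij}(x_0-x_i).$$
Thus $\Lambda_{ij}>0$, and $C_{ij}$ is the height of $f(x_0)$ above the chord through $x_i$ and $x_j$ (the tangent, if they coincide). When $x_0\ne x_i,x_j$,
$$C_{ij}=(x_0-x_i)(x_0-x_j)\,f[x_i,x_j,x_0].$$

## III. States of Dimension $d$

### A. When Projections Are Optimal

The main result is the following characterization.

**Theorem 1.** *Let $d\ge2$. A continuous, concave, non-affine objective is $d$-projective if and only if its loss curve $f$ is differentiable and, for all distinct $x_0,\dots,x_d\in J$, there are positive semidefinite $d\times d$ matrices $P,Q$ such that*
$$C=P+\Lambda\circ Q.\tag{6}$$

With $Q=0$, this is positivity of the matrices used by Kraus [16] to study matrix convexity. Decompositions into two positive kernels appear in the work of Agler, McCarthy and Young [17] on matrix monotonicity in two variables.

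Say that *domination holds in dimension $n$* if for every loss pair $(X',Y')$ on $\mathbb C^n$ there is $(X,Y)\in\mathcal C_n$ with $X\le X'$ and $Y\le Y'$. We derive the theorem from three lemmas. The first is proved in Appendix A.

**Lemma 1.** *Let $g$ be $n$-projective, and assume that $n=2$ or that $f$ is strictly convex. Then domination holds in dimension $n$.*

**Lemma 2.** *If domination holds in dimension $n$, then an $n\times n$ decomposition (6) exists for all distinct $x_0,\dots,x_n\in J$ such that $f$ is differentiable at $x_1,\dots,x_n$.*

*Proof.* Translate $K$ so that $x_0=f(x_0)=0$. Let $D=\operatorname{diag}(x_1,\dots,x_n)$, let $v$ be the all-ones vector, and let $R=(I-\varepsilon vv^*)^{1/2}$. Assign the point $(0,0)$ to the element $\varepsilon vv^*$, and the point $(x_i,f(x_i))$ to the element $R|i\rangle\langle i|R$. This rule has loss pair $(RDR,Rf(D)R)$. Take $(X_\varepsilon,Y_\varepsilon)\in\mathcal C_n$ below it.

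These pairs are bounded as $\varepsilon\to0$. Any limit point $(X,Y)$ satisfies $X\le D$, $Y\le f(D)$ and $(X_{ii},Y_{ii})\in K$. As $f$ is strictly decreasing, $X_{ii}=x_i$. So $D-X\ge0$ has zero diagonal, and $X=D$.

Therefore $X_\varepsilon\to D$. For small $\varepsilon$ its spectrum lies in $J$, and $f(X_\varepsilon)\le Y_\varepsilon$. Put
$$Q_\varepsilon=RDR-X_\varepsilon\ge0,\qquad P_\varepsilon=Rf(D)R-f(X_\varepsilon)\ge0.$$
Since $D$ has simple spectrum, eigenvalues and eigenprojections are smooth near $D$, and
$$f(D+\Delta)=f(D)-\Lambda\circ\Delta+o(\|\Delta\|).$$
Also $(RDR-D)_{ij}=-\varepsilon(x_i+x_j)/2+O(\varepsilon^2)$, and likewise for $f(D)$. Substituting,
$$P_\varepsilon+\Lambda\circ Q_\varepsilon=\varepsilon C+o(\varepsilon+\|Q_\varepsilon\|).$$
Taking the trace and using $\Lambda_{ii}>0$ shows that $P_\varepsilon$ and $Q_\varepsilon$ are $O(\varepsilon)$. Any limit point of $(P_\varepsilon,Q_\varepsilon)/\varepsilon$ satisfies (6). ∎

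**Lemma 3.** *Assume the condition of Theorem 1. Let $(X',Y')$ be the loss pair of a rule on $\mathbb C^n$, $n\le d$, whose points lie on the loss curve. Then some Hermitian $X$ with spectrum in $J$ satisfies $X\le X'$ and $f(X)\le Y'$.*

*Proof.* Let $\xi_-\le\xi_+$ be the extreme abscissas used by the rule. For $\theta\in[0,1]$ put
$$(X_\theta,Y_\theta)=\theta(X',Y')+(1-\theta)\big(\xi_-I,f(\xi_-)I\big).$$
This is a loss pair using the same points. Let $m(\theta)$ be the infimum of those $\eta\ge0$ for which some $X$ with spectrum in $J$ satisfies
$$X\le X_\theta+\eta I,\qquad f(X)\le Y_\theta+\eta I.$$
The function $m$ is Lipschitz, and $m(0)=0$. The constraints imply $X\le(\xi_++\eta)I$ and $f(X)\le(f(\xi_-)+\eta)I$. So there is $\eta_0>0$ such that for $\eta\le\eta_0$ they confine the spectrum of $X$ to a compact subinterval of $J$. In particular, the infimum is attained whenever $m(\theta)<\eta_0$. It remains to show $m(1)=0$.

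If not, choose $\theta$ with $0<m(\theta)<\eta_0$, and a minimizer $X$. Work in a basis where $X=\operatorname{diag}(x_i)$. A differentiable convex function is $C^1$, so the matrix function $f$ is differentiable at $X$, with derivative $\Delta\mapsto-\Lambda\circ\Delta$ [18, Theorem V.3.3].

The matrix $X$ minimizes the largest eigenvalue of $(X-X_\theta)\oplus(f(X)-Y_\theta)$. The first-order condition gives $A,B\ge0$ with $\operatorname{tr}(A+B)=1$, such that $A\oplus B$ is supported on the top eigenspace and $A=\Lambda\circ B$. Consequently,
$$\operatorname{tr}AX+\operatorname{tr}Bf(X)=\operatorname{tr}AX_\theta+\operatorname{tr}BY_\theta+m(\theta).\tag{7}$$

Define the Hermitian matrix $H_{ij}=B_{ij}\big(f(x_i)+\Lambda_{ij}x_i\big)$. Its trace is the left side of (7). The decomposition (6) extends to fewer or repeated nodes $x_1,\dots,x_n$ by deleting or repeating rows and columns. So for every $x_0\in J$ other than these nodes, Schur's product theorem gives
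$$x_0A+f(x_0)B-H=B\circ C=B\circ P+A\circ Q\ge0.$$
By continuity this positivity holds for all $x_0\in J$. The identity (5) now gives $\operatorname{tr}AX_\theta+\operatorname{tr}BY_\theta\ge\operatorname{tr}H$, which contradicts (7). ∎

*Proof of Theorem 1.* Assume the condition. By (3), the value $\bar g$ of any POVM is approached by costs of rules with points on the loss curve. By Lemma 3, each such cost is at least $\operatorname{tr}AX+\operatorname{tr}Bf(X)$ for some $X$. This is at least the value of the spectral measurement of $X$. A best projective measurement exists by compactness, and it is therefore optimal.

Conversely, let $g$ be $d$-projective. Lemmas 1 and 2 give (6) for $n=2$. Since $|C_{12}|\le\sqrt{P_{11}P_{22}}+\Lambda_{12}\sqrt{Q_{11}Q_{22}}$, the Cauchy–Schwarz inequality yields
$$C_{12}^2\le C_{11}C_{22}\max\left(1,\frac{\Lambda_{12}^2}{\Lambda_{11}\Lambda_{22}}\right).\tag{8}$$

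Suppose that $f$ has a corner at $x_0$. Take differentiability points $x_{1,2}=x_0\mp\eta$ with $\eta\to0$. Then $C_{11},C_{22}=o(\eta)$, while $|C_{12}|/\eta$ has a positive limit and the maximum in (8) stays bounded. This is impossible, so $f$ is differentiable.

Suppose that $f$ is affine on a subinterval, and take $x_0,x_1$ inside it. Then $C_{11}=0$, so $C_{12}=0$ for every $x_2$. Hence $f$ is affine on $J$, and (6) holds with $P=Q=0$.

In the remaining case $f$ is strictly convex, and Lemmas 1 and 2 apply with $n=d$. ∎

### B. Dependence on the Dimension

**Theorem 2.** *For every $d\ge2$ there is a continuous, concave, convex-admissible objective that is $d$-projective and not $(d+1)$-projective.*

We round the corner of the error probability, using a polynomial of the kind that separates the classes of matrix convex functions [19].

*Proof.* Let $m_j=\frac12\int_{-1}^1\lambda^j\,d\lambda$, and define the even polynomial
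$$k(t)=\sum_{j=0}^{2d-2}m_jt^{j+2}-t^{2d+2}=t^2+\tfrac13t^4+\cdots.$$
For distinct $t_1,\dots,t_n$, taking divided differences of rows and columns shows that the matrix $\mathcal K(t)=\big(k[t_i,t_j,t]\big)_{i,j\le n}$ is congruent to
$$\big(k[t_1,\dots,t_i,t_1,\dots,t_j,t]\big)_{i,j\le n}.$$
For $n\le d$, the latter tends to the positive definite matrix $(m_{i+j-2})$ as all nodes tend to $0$. Choose $\delta>0$ so that $\mathcal K(t)\ge0$ for $n\le d$ and all nodes in $[-\delta,\delta]$, repeated nodes being covered by continuity. Shrink $\delta$ so that $k''>0$ there and $k'(t)/t$ increases on $(0,\delta]$.

For $n=d+1$, the last diagonal entry of the congruent matrix is $-1$, so $\mathcal K(t)$ is not positive semidefinite.

For small $\varepsilon>0$ let
$$g(p)=c+\min_{|t|\le\delta}\big[(1-2p)t+\varepsilon k(t)\big],$$
with $c$ chosen so that $g(0)=0$. This function is concave and symmetric. With $z=1-2p\in(0,1)$,
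$$\frac{dg}{db}=2\sqrt{1-z^2}\;\frac{t(z)}z,$$
where $t(z)$ solves $\varepsilon k'(t)=z$ if $z\le\varepsilon k'(\delta)$, and equals $\delta$ otherwise. This derivative is positive and decreases in $z$. So it increases in $b$, and $g$ is convex-admissible.

Take a POVM in dimension $n\le d$ with decisions $\xi_l\in[-\delta,\delta]$, and diagonalize $T=\sum_l\xi_lE_l=\operatorname{diag}(t_i)$. Newton's interpolation formula, applied entrywise, gives
$$\sum_lk(\xi_l)E_l-k(T)=\sum_l\mathcal K(\xi_l)\circ\big((\xi_lI-T)E_l(\xi_lI-T)\big)\ge0.$$
Thus measuring $T$, and deciding on the observed eigenvalue, costs no more than the given rule. So $g$ is $d$-projective.

Up to translation, the loss curve is $(t+\varepsilon k(t),-t+\varepsilon k(t))$. At fixed distinct parameters $t_0,\dots,t_{d+1}\in(-\delta,\delta)$,
$$\Lambda_{ij}=\frac{1-\varepsilon k[t_i,t_j]}{1+\varepsilon k[t_i,t_j]},\qquad
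C_{ij}=\frac{2\varepsilon(t_0-t_i)(t_0-t_j)\,k[t_i,t_j,t_0]}{1+\varepsilon k[t_i,t_j]}.$$
Suppose that (6) held along a sequence $\varepsilon\to0$. Then $P/\varepsilon$ and $Q/\varepsilon$ would be bounded, and passing to a limit would give $\mathcal K(t_0)\ge0$. This is false, so by Theorem 1, $g$ is not $(d+1)$-projective for small $\varepsilon$. ∎

### C. The Number of Outcomes

**Theorem 3.** *Let $N=d(d+1)/2$.*

1. *For every continuous concave objective, every prior and every two states on $\mathbb C^d$, some optimal POVM has at most $N$ elements, all of rank one.*
2. *For every $d\ge2$ there are such an objective, a prior and two full-rank states for which every optimal POVM has at least $N$ elements.*

*Proof.* The second part is proved in Appendix B. For the first, it suffices to match or improve any given POVM by an $N$-element POVM with elements of rank at most one. Such POVMs form a compact set, so by continuity we may assume $A,B>0$.

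Let the given POVM have value $\bar g$, attained with points $\gamma_1,\dots,\gamma_M\in K$. Fix $\mu>0$, write $L=xA+yB-H$, and maximize
$$\operatorname{tr}H+\mu\sum_j\log\det L(\gamma_j)$$
over Hermitian $H$ with all $L(\gamma_j)>0$. The function tends to $-\infty$ at the boundary and at infinity, so a maximizer exists. Stationarity says that the matrices $E_j=\mu L(\gamma_j)^{-1}$ sum to $I$. Applying (5) to both POVMs, the value of $\{E_j\}$ is at most
$$\operatorname{tr}H+\mu Md\le\bar g+\mu Md.$$

Perturb $H$ slightly, obtaining $\tilde L$ such that every $(A+B)^{-1}\tilde L(\gamma_j)$ has simple positive spectrum. The adjugate $\operatorname{adj}\tilde L(x,y)$ is a polynomial of degree at most $d-1$ in two variables, with Hermitian coefficients. Its values therefore span a real space $\mathcal A$ of dimension at most $N$.

Fix $j$, and solve $\tilde L(\gamma_j)u_l=\theta_l(A+B)u_l$ with the $u_l$ orthonormal for $A+B$. Then
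$$\tilde L(\gamma_j)^{-1}=\sum_lu_lu_l^*/\theta_l.$$
The kernel of $\tilde L(\gamma_j-(\theta_l,\theta_l))$ is spanned by $u_l$. Its adjugate is thus a nonzero real multiple of $u_lu_l^*$, and $u_lu_l^*\in\mathcal A$.

So the matrices $\mu\tilde L(\gamma_j)^{-1}$ split into positive rank-one matrices $F_i\in\mathcal A$, with no increase of the objective. Minimize the linear function $\sum_ic_i\,G(\operatorname{tr}AF_i,\operatorname{tr}BF_i)$ over the polytope
$$\Big\{c\ge0:\ \sum_ic_iF_i=\sum_iF_i\Big\}.$$
At a minimizing vertex, the $F_i$ with $c_i>0$ are linearly independent, so there are at most $N$ of them. Let the perturbation vanish, so that $\sum_iF_i\to I$, and then let $\mu\to0$. A limit point is the required POVM. ∎

## IV. Qubits: Comparison with the Bhattacharyya Function

In dimension two, the matrix condition can be tested one posterior at a time.

**Theorem 4.** *Let $g$ be continuous on $[0,1]$, and $C^4$ with $g''<0$ on $(0,1)$. Then $g$ is $2$-projective if and only if the function $\chi$ in (1) satisfies (2).*

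*Proof. Necessity.* By (4), $f$ is $C^4$, with
$$-f'(x)=r:=\frac{1-p}p=e^{-s},\qquad f''(x)=\frac1{-p^3g''(p)}.$$
Let $a_k=f^{(k)}(x_0)/k!$. Divide (8) by $C_{11}C_{22}$, let $x_1\to x_0$, and put $x_2=x_0+\eta$. Up to $o(\eta^2)$, the second divided differences in positions $11$, $12$ and $22$ are
$$a_2,\qquad a_2+a_3\eta+a_4\eta^2,\qquad a_2+2a_3\eta+3a_4\eta^2.$$
The first divided differences have the same form, with all indices lowered by one. Comparing terms of order $\eta^2$,
$$\frac{a_3^2-a_2a_4}{a_2^2}\le\max\left(0,\frac{a_2^2-a_1a_3}{a_1^2}\right).\tag{9}$$

Write $f''=\Phi(r)^{3/2}$, so that $d/dx=-\Phi^{3/2}\,d/dr$. Then
$$a_1=-r,\quad a_2=\tfrac12\Phi^{3/2},\quad a_3=-\tfrac14\Phi^2\Phi_r,\quad a_4=\tfrac1{16}\Phi^{5/2}(2\Phi_r^2+\Phi\Phi_{rr}),$$
and (9) becomes
$$-\Phi_{rr}\le2\max\big(0,(\Phi-r\Phi_r)/r^2\big).$$
Since $b''=-1/(4b^3)$, we have $\Phi=4^{2/3}r\chi$. Omitting the constant factor, $\Phi_{rr}=(\chi''-\chi')/r$ and $\Phi-r\Phi_r=r\chi'$. The inequality reads $\chi'-\chi''\le2\max(0,\chi')$, which is (2).

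*Sufficiency.* By continuity and compactness we may assume $A,B>0$. We use the mixed-qubit form of [1, Lemma 1] that appears in [10], and recall its derivation.

Let $\tau=A+B$ have unit trace. Work in an eigenbasis of $\tau^{-1/2}B\tau^{-1/2}$, with phases chosen so that $\tau_{12}\ge0$. Its eigenvalues satisfy $0<p_-\le p_+<1$. If they are equal, all measurements perform equally, so assume $p_-<p_+$ and put
$$\beta(p)=\sqrt{(p-p_-)(p_+-p)},\qquad\beta^*=(p_+-p_-)\tau_{12}.$$

An outcome of probability $q_j$ defines the state $\tau^{1/2}E_j\tau^{1/2}/q_j$. If its posterior is $p_j$, the diagonal of this state is $(p_+-p_j,\ p_j-p_-)/(p_+-p_-)$. Its off-diagonal entry therefore has modulus at most $\beta(p_j)/(p_+-p_-)$. These states average to $\tau$, so
$$E[p]=\pi,\qquad E[\beta(p)]\ge\beta^*.\tag{10}$$
Conversely, a law on at most two points with equality in (10) expresses $\tau$ as a mixture of two pure states with non-negative entries. It thus comes from a POVM with two rank-one elements, which is a projection.

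Minimize $E[g(p)]$ over all laws on $[p_-,p_+]$ satisfying (10). Since $\tau>0$, we have $\beta^*<\beta(\pi)$, so Lagrange multipliers exist. That is, for some affine $\ell$ and some $\lambda\ge0$,
$$D=g-\ell-\lambda\beta\ge0,$$
$D$ vanishes on the support of an optimal law, and $\lambda(E[\beta(p)]-\beta^*)=0$.

If $\lambda=0$, strict concavity confines the support to $\{p_-,p_+\}$. Then $E[\beta(p)]=0=\beta^*$, and we are done.

Let $\lambda>0$. It suffices to show that $D$ has at most two zeros. It has none at $p_\pm$, because $\beta$ has infinite slope there. As $\beta''$ is a negative multiple of $\beta^{-3}$, the equation $D''=0$ is equivalent to $\chi=c\,\beta^2/b^2$ for a constant $c>0$. Moreover,
$$\beta^2/b^2=\text{const}-(1-p_-)(1-p_+)e^s-p_-p_+e^{-s}.$$
So the zeros of $D''$ form a level set of
$$\psi(s)=\chi(s)+c_1e^s+c_2e^{-s},\qquad c_1,c_2>0.$$
At a critical point of $\psi$, condition (2) gives
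$$\psi''\ge-|c_1e^s-c_2e^{-s}|+c_1e^s+c_2e^{-s}>0.$$
Hence $\psi$ has at most one critical point, and $D''$ has at most two zeros. Three interior zeros of $D\ge0$ would, by Rolle's theorem, give five zeros of $D'$ and four of $D''$. ∎

For the binary entropy, $\chi$ is proportional to the convex function $\cosh^{2/3}(s/2)$, which recovers Keil's theorem. More generally, consider the Rényi and Tsallis entropies
$$h_\alpha(p)=\frac{\log\big(p^\alpha+(1-p)^\alpha\big)}{1-\alpha},\qquad S_\alpha(p)=\frac{p^\alpha+(1-p)^\alpha-1}{1-\alpha},$$
both equal to $h$ at $\alpha=1$. For $\alpha>0$, the first is concave exactly when $\alpha\le2$, and the second is always concave. Appendix C checks (2) for these families.

**Corollary 1.**

1. *For $0<\alpha\le2$, $h_\alpha$ is $2$-projective if and only if $\alpha\ge(\sqrt7-1)/2$.*
2. *For $\alpha>0$, $S_\alpha$ is $2$-projective if and only if $(5-\sqrt{13})/2\le\alpha\le(5+\sqrt{13})/2$.*

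The same constants are known in entanglement theory, where they delimit convexity of these entropies as functions of the concurrence $2b$ [20], [21]. In the language of [1], that is convex-admissibility. In particular, the exclusion of all orders in $(1/2,1)$ stated after Corollary 1 of [1] is too broad. What Corollary 1 adds is that, for these two families and the orders considered, the same ranges govern all mixed qubit pairs.

## V. Conclusion

For continuous concave objectives and two arbitrary states, we have determined in each dimension when projections always suffice, and how many outcomes may be needed in the worst case. For smooth objectives with $g''<0$ on qubits, the first answer is a differential inequality relative to the Bhattacharyya function.

We have not found a differential form of (6) for $d\ge3$. Our results also do not address non-concave or discontinuous objectives, some of which are covered for pure states in [1], or optical implementations of the measurements.

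## Appendix A: Domination

This appendix proves Lemma 1. The main step is to show that, for $A,B>0$, every loss pair of minimal cost commutes.

**Lemma 4.** *Let $g$ be $n$-projective and let $A,B>0$ on $\mathbb C^n$. Every minimizer of the cost over $\mathcal W_n$ is a convex combination of minimizers in $\mathcal C_n$.*

*Proof.* Pairs in $\mathcal W_n$ are bounded below. So sublevel sets of the cost are bounded, uniformly under small changes of $(A,B)$. The set $\mathcal M$ of minimizers in $\mathcal C_n$ is therefore compact, and it is nonempty by hypothesis.

Suppose that a minimizer $Z$ lies outside $\operatorname{conv}\mathcal M$. Choose a linear functional $\ell$ with $\ell(Z)<\min_{\mathcal M}\ell$. For small $\varepsilon>0$, adding $\varepsilon\ell$ to the cost keeps $A,B$ positive definite. So the new cost has a minimizer $Z_\varepsilon\in\mathcal C_n$ over $\mathcal W_n$. Comparing with $Z$ shows that $\ell(Z_\varepsilon)\le\ell(Z)$, and that $Z_\varepsilon$ has a limit point in $\mathcal M$. This is a contradiction. ∎

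The *contact set* of a supporting pencil is $S=\{\gamma\in K:\det L(\gamma)=0\}$. Since $A,B>0$, it is compact, and its points have distinct abscissas.

**Lemma 5.** *Let $g$ be $n$-projective, $n\ge2$, and let $L$ be an $n\times n$ supporting pencil. Suppose that its kernels on $S$ are lines, and that any $n$ of them, taken at distinct points, are linearly independent. Then $|S|\le n$.*

*Proof.* Assume $|S|>n$. Let $\Pi_\gamma$ be the projector on $\ker L(\gamma)$, and put
$$\Psi(\gamma)=(\Pi_\gamma,\ x\Pi_\gamma,\ y\Pi_\gamma),\qquad\gamma=(x,y)\in S.$$
This map is continuous. No three points of $S$ are collinear, since the kernel at the middle one would lie in the other two kernels.

*Independence.* We claim that any at most $2n-1$ of the $\Pi_\gamma$ are linearly independent, and that so are any at most $2n+1$ of the $\Psi(\gamma)$. To isolate a point $\gamma_1$ in the second claim, divide the other points into three groups, of sizes at most $n-1$, $n-1$ and $2$. Choose $u$ orthogonal to the kernels of the first group, and $u'$ to those of the second, with neither orthogonal to $\ker L(\gamma_1)$. Choose an affine function $\lambda$ vanishing on the third group but not at $\gamma_1$. Then $\lambda(\gamma)\,u^*\Pi_\gamma u'$ is linear in $\Psi(\gamma)$, and among the chosen points it is nonzero only at $\gamma_1$. Omitting $\lambda$ proves the first claim.

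*A finite face.* Among the faces of the compact convex set $\operatorname{conv}\Psi(S)$ that contain more than $n$ of the points $\Psi(\gamma)$, choose a face $\mathcal F$ of least dimension. Write $\mathcal F=\operatorname{conv}\Psi(S')$, where $S'=\Psi^{-1}(\mathcal F)$. We claim that $|S'|\le2n$.

Otherwise $\dim\mathcal F\ge2n$. Each point of the relative boundary of $\mathcal F$ lies in a proper face. By minimality, it is the barycenter of a probability measure on $S'$ with at most $n$ atoms. This measure is unique by independence, and it depends continuously on the point by compactness. By the Vandermonde determinant, it is determined by the moments of $x$ of orders $1,\dots,2n-1$. We obtain a continuous injection of a sphere of dimension at least $2n-1$ into $\mathbb R^{2n-1}$, contrary to the Borsuk–Ulam theorem.

*The contradiction.* The finitely many $\Pi_\gamma$, $\gamma\in S'$, span a space of dimension at least $n+1$. So there are positive weights $m_\gamma$ with sum $1$ such that $Z=\sum_{S'}m_\gamma\Pi_\gamma$ is not in the span of any $n$ of them. Note that $Z>0$.

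For the supporting pencil $Z^{1/2}LZ^{1/2}$, the rule with elements $m_\gamma Z^{-1/2}\Pi_\gamma Z^{-1/2}$ and points $\gamma$ is optimal by (5). By Lemma 4, its loss pair is a mixture of those of optimal projective rules. Each of these can be taken to have $n$ rank-one elements, all supported on kernels.

Conjugating by $Z^{1/2}$ expresses $\sum m_\gamma\Psi(\gamma)$ as a mixture of convex combinations $\sum_{i=1}^nc_i\Psi(\gamma_i)$, each with first component $Z$. Since $\mathcal F$ is a face, every $\gamma_i$ that occurs belongs to $S'$. This contradicts the choice of $Z$. ∎

*Proof of Lemma 1.* Fix $A,B>0$ and a minimizer in $\mathcal W_n$. By Lemma 4 it is the loss pair of an optimal rule. So some supporting pencil satisfies $L(\gamma_j)E_j=0$. Merge outcomes that have the same $\gamma_j$. We first show that the pair commutes.

*The case of strictly convex $f$.* For $u,v>0$, the function $ux+vy$ has a unique minimizer on $K$. Hence no nonzero vector lies in the kernels of a supporting pencil at two different points.

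We claim that the kernels form a direct sum. If not, choose a relation $v_0+\dots+v_m=0$ among nonzero kernel vectors at distinct points, with $m$ minimal over all supporting pencils of size at most $n$. Then $m\ge2$, and any $m$ nonzero kernel vectors at distinct points are independent. So the $v_i$ span a space of dimension $m\le n$. Compress the pencil to this space.

Every nonzero kernel of the compressed pencil is a line. Indeed, a larger kernel at $\gamma$ would intersect the span of $m-1$ of the $v_i$ belonging to points other than $\gamma$, giving a shorter relation. Lemma 5 then allows at most $m$ contact points, whereas there are at least $m+1$. This proves the claim.

The $E_j$ thus have independent ranges and sum to $I$. So each $E_j$ is the identity on its own range and vanishes on the other ranges. They are orthogonal projectors, and the pair commutes.

*The case $n=2$.* If $S$ lies on a line, the two loss operators satisfy an affine relation, so they commute. Assume that it does not.

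By Lemma 5, some nonzero $u_1$ lies in the kernels at two distinct points. The affine map $\gamma\mapsto L(\gamma)u_1$ then vanishes on a line, so its values are multiples of one vector $u'$. Since $A>0$, we have $u_1^*u'\ne0$. Choose a nonzero $u_2\perp u'$. In the basis $u_1,u_2$, the form $L$ is diagonal, with affine entries $\lambda_1,\lambda_2$. Thus $S=S_1\cup S_2$, where each $S_i=K\cap\{\lambda_i=0\}$ is a point or a compact segment.

If $S_1$ and $S_2$ are disjoint, every $E_j$ is a multiple of $u_1u_1^*$ or of $u_2u_2^*$. Completeness forces $u_1\perp u_2$, and the pair commutes.

Otherwise $S_1$ and $S_2$ are non-collinear segments $[\zeta_0,\zeta_1]$ and $[\zeta_0,\zeta_2]$. We show that this cannot happen. Consider the supporting pencil with the same diagonal form in a basis of unit vectors $v_1,v_2$ with $v_1^*v_2=1/2$. Its optimal loss pairs have the form
$$\zeta_0I+(\zeta_1-\zeta_0)\,c_1v_1v_1^*+(\zeta_2-\zeta_0)\,c_2v_2v_2^*,$$
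where $c_i\ge0$ and $c_1v_1v_1^*+c_2v_2v_2^*\le I$, and all such values occur. The pair determines $c_1,c_2$, and it commutes only if $c_1c_2=0$. So mixtures of commuting minimizers have $c_1+c_2\le1$. But $c_1=c_2=2/3$ is allowed, contradicting Lemma 4.

*Domination.* Given a loss pair $(X',Y')$ and $\eta>0$, maximize
$$\det(X'+\eta I-X)\,\det(Y'+\eta I-Y)$$
over the compact set of $(X,Y)\in\mathcal W_n$ for which both matrices are positive semidefinite. The maximum is positive, since $(X',Y')$ is feasible. As $\mathcal W_n$ is convex, differentiating the logarithm shows that the maximizer minimizes the cost over $\mathcal W_n$ for
$$A=(X'+\eta I-X)^{-1},\qquad B=(Y'+\eta I-Y)^{-1}.$$
It therefore lies in $\mathcal C_n$. Letting $\eta\to0$ and taking a limit point proves domination. ∎

## Appendix B: Sharpness of the Outcome Bound

We prove the second part of Theorem 3. For $1\le i\le d$ let $\lambda_i(x,y)=x+iy+i^2$, where $i$ is an integer index. These $d$ lines and the line at infinity are in general position. Let $L$ be the real symmetric pencil with diagonal entries $\lambda_i$ and all off-diagonal entries equal to a small $\varepsilon>0$. Its coefficients of $x$ and $y$ are positive definite, and
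$$(\operatorname{adj}L)_{ii}=\prod_{l\ne i}\lambda_l+O(\varepsilon^2),\qquad(\operatorname{adj}L)_{ij}=-\varepsilon\prod_{l\ne i,j}\lambda_l+O(\varepsilon^2)\quad(i\ne j).$$

Homogenized to degree $d-1$, each product omits exactly two of the $d+1$ lines. Among the $N$ intersection points, it is nonzero only where those two lines meet. The products are thus linearly independent. For small $\varepsilon$, so are the $N$ polynomials $(\operatorname{adj}L)_{ij}$, $i\le j$. Hence the values of $\operatorname{adj}L$ span all real symmetric matrices.

Next,
$$\det L=\prod_l\lambda_l-\varepsilon^2\sum_{i<j}\prod_{l\ne i,j}\lambda_l+O(\varepsilon^3).$$
At $\varepsilon=0$, the only singularities of this projective curve are the ordinary nodes $\lambda_i=\lambda_j=0$. Near each node, $\det L$ has a unique critical point, at distance $O(\varepsilon^2)$. The critical value is $-\varepsilon^2\prod_{l\ne i,j}\lambda_l+O(\varepsilon^3)\ne0$. So for small $\varepsilon$ the projective curve $\det L=0$ is smooth of degree $d$, and hence irreducible. Smoothness also implies that $\operatorname{adj}L\ne0$ on the curve, so the kernels there are lines.

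For every $y$ there is an $x$ at which $L(x,y)$ is positive semidefinite and singular. By Bézout's theorem, no nonzero polynomial of degree less than $d$ vanishes at all of these infinitely many points. We may therefore choose $N$ of them, $\gamma_j=(x_j,y_j)$, for which the matrices $\operatorname{adj}L(\gamma_j)=v_jv_j^*$ are linearly independent. Put
$$g(p)=\min_j\big[(1-p)x_j+py_j\big],\qquad Z=\sum_jv_jv_j^*>0,$$
and let $A,B$ be the coefficients of $x,y$ in $Z^{1/2}LZ^{1/2}$.

Given any POVM, assign to each outcome its best point $\gamma_j$, and merge accordingly. By (5), the POVM is optimal exactly when each merged element is a multiple of $Z^{-1/2}v_jv_j^*Z^{-1/2}$. Completeness and linear independence force all $N$ multiples to equal $1$. So every optimal POVM has at least $N$ outcomes. ∎

## Appendix C: Rényi and Tsallis Entropies

We prove Corollary 1. Put $\sigma=s/2$ and $M=-\log(g''/b'')$. From here on, primes on functions of $\sigma$ denote derivatives in $\sigma$. For both families $M$ is even, and $\chi=e^{2M/3}$. Thus (2) fails if $M''(0)<0$, and it holds if
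$$M''+2M'\ge0\quad\text{for }\sigma\ge0.\tag{11}$$

Write $T=\tanh\sigma$ and $U(y)=2y-y^2$. The function $U$ increases up to its maximum $U(1)=1$. For any positive $F$,
$$(\log F)''+2(\log F)'=F''/F+U(F'/F).$$

*Tsallis entropies.* Let $m=|2-\alpha|$. Up to a constant,
$$M=(\alpha+1)\log\cosh\sigma-\log\cosh m\sigma.$$
So $M''(0)=\alpha+1-m^2$, which is non-negative exactly on the stated interval. With $y=m\tanh m\sigma$,
$$M''+2M'=\alpha+1-m^2+(\alpha+1)U(T)-U(y).$$
If $m\le1$, then $U(y)\le U(T)$. If $m>1$, then $y\le m^2T$, so $U(y)\le m^2U(y/m^2)\le m^2U(T)$. In both cases (11) follows from $m^2\le\alpha+1$.

*Rényi entropies.* Let $\nu=\alpha-1$. Direct differentiation gives
$$-h_\alpha''(p)=\frac{\alpha F^2}{p(1-p)\cosh^2\alpha\sigma},\qquad F^2=\cosh^2\sigma-\frac{\sinh^2\nu\sigma}\nu,$$
with $F=\cosh\sigma$ at $\nu=0$. The expression for $F^2$ is positive when $0<\alpha\le2$, and is negative for large $\sigma$ when $\alpha>2$. Up to a constant,
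$$M=\log\cosh\sigma+2\log\cosh\alpha\sigma-2\log F.$$
Hence $M''(0)=2\alpha^2+2\alpha-3$, which is negative for $\alpha<(\sqrt7-1)/2$.

For the other orders, put $y=F'/F$ and $z=\alpha\tanh\alpha\sigma$. Then
$$M''+2M'=1+2\alpha^2-2F''/F+U(T)+2U(z)-2U(y).\tag{12}$$
We will use the following comparison. If $F''\le m^2F$ for $\sigma\ge0$, then $y\le m\tanh m\sigma$, because $F'\cosh m\sigma-mF\sinh m\sigma$ starts at $0$ and is non-increasing. Finally, let $\kappa=\sinh(|\nu|\sigma)/\sqrt{|\nu|}$, with $\kappa=0$ if $\nu=0$. Then $0\le\kappa\le\sqrt{|\nu|}\sinh\sigma$.

*The case $1\le\alpha\le2$.* Here $F^2=F_+F_-$ with $F_\pm=\cosh\sigma\pm\kappa$. Therefore
$$\frac{F''}F\le\frac12\left(\frac{F_+''}{F_+}+\frac{F_-''}{F_-}\right)=1+(1-\nu^2)\frac{\kappa^2}{F^2}\le1+\alpha\nu=\alpha^2-\nu,$$
where we used $(1-\nu)\kappa^2\le\nu F^2$. So $y\le z$, and (12) is at least $2\big(\nu+U(z)-U(y)\big)$. If $z\le1$, then $U(z)\ge U(y)$. If $z>1$, then
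$$U(z)\ge U(\alpha)=1-\nu^2\ge U(y)-\nu.$$
This proves (11).

*The case $(\sqrt7-1)/2\le\alpha<1$.* Here $F=|V|$ with $V=\cosh\sigma+\mathrm i\kappa$. Therefore
$$\frac{F''}F=\operatorname{Re}\frac{V''}V+\left(\operatorname{Im}\frac{V'}V\right)^2
=\frac{\cosh^2\sigma+\nu^2\kappa^2}{F^2}+\left(\frac{\kappa'\cosh\sigma-\kappa\sinh\sigma}{F^2}\right)^2.$$
The first term is at most $1$. Both $\kappa'\cosh\sigma$ and $\kappa\sinh\sigma$ lie in $[0,\sqrt{|\nu|}\cosh^2\sigma]$, so the second term is at most $|\nu|$. Thus
$$F''/F\le2-\alpha\le m^2,\qquad m^2:=\alpha^2+\tfrac12>1.$$
It follows that $y\le m^2T$. Also $\alpha^2T\le z\le1$. So (12) is at least
$$U(T)+2U(\alpha^2T)-2U(y).$$
For $T\le1/m^2$, this is at least
$$U(T)+2U(\alpha^2T)-2U(m^2T)=\big(2\alpha^2-\tfrac12\big)T^2\ge0.$$
In particular, $U(T)+2U(\alpha^2T)\ge2$ at $T=1/m^2$. This sum increases with $T$ on $[0,1]$, and $2U(y)\le2$ always. Hence (11) holds for larger $T$ as well. ∎
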